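\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{The Price of Unknown Foresight in Online Learning for Incentive-Based Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how well Demand Response (DR) baselines can be learned online when the operator does not know how far ahead consumers plan. Muthirayan and Khargonekar obtain $\mathcal{O}((\log T)^2)$ regret over $T$ days, using an upfront payment computed from the consumer's planning horizon $H$ and price sensitivity. We keep their consumer model and withhold this information. We ask for the least $\rho(T)$ such that one mechanism stays within $\rho(T)H^\alpha$ of the full-information outcome, in cost and in load, for every $H$. For $0\le\alpha<2$, the answer among all mechanisms is $\Theta(T^{1-\alpha/2})$. In particular, a guarantee linear in $H$ costs $\sqrt T$. At the critical exponent $\alpha=2$, the answer is $\Theta(\log\log T)$ among mechanisms that, like theirs, announce prices in advance and use baselines linear in past consumption. For $\alpha>2$, a constant suffices.
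\end{abstract}

\section{Introduction}

An incentive-based Demand Response (DR) program pays a consumer for using less electricity than a baseline. When the baseline is computed from the consumer's own meter readings, consuming more today raises later payments. This weakness is well understood \cite{chao,wang}, and there is evidence that participants exploit it \cite{chen}.

Muthirayan and Khargonekar \cite{mk} formulated baseline estimation as an online learning problem in which consumers plan $m$ days ahead. Their mechanism combines least squares with a decaying price perturbation and has a regret bound of $\mathcal{O}((\log T)^2)$. The bound treats $m$ as a constant, and the mechanism includes an upfront payment computed from $m$ and from the curvature of the consumer's utility \cite[Definition 1]{mk}. They give no lower bound.

A System Operator (SO) that does not know a consumer's baseline is unlikely to know these two quantities. A household may respond only to today's price, while a factory on the same tariff may plan for the whole season. The two call for different designs. For the household, the SO should experiment on a few days and rely heavily on those readings. The factory will distort exactly those readings.

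{\bf Contribution}: We quantify this conflict. Let $H=m+1$, and consider guarantees of the form $\rho(T)H^\alpha$ that hold for all $H$ at once. We prove that no mechanism, even an adaptive, randomized or nonlinear one, achieves $\rho(T)=o(T^{1-\alpha/2})$ when $\alpha<2$. A polylogarithmic guarantee therefore needs $\alpha\ge2$. Our main result concerns $\alpha=2$ and the class of linear mechanisms, which contains the regression rule of \cite{mk} and all fixed-weight averaging rules. In this class $(\log T)^2$ can be lowered to $\log\log T$, with no knowledge of the consumer, and no further. We match both lower bounds by explicit mechanisms. The same rates hold for consumers who discount the future.

\subsection{Related Works}

The closest work is \cite{mk}. Other relevant work falls into three groups.

\emph{Learning and mechanism design for DR} includes online pricing for consumers who do not manipulate the learner \cite{jia,khezeli}, and mechanisms in which consumers report their baselines \cite{mkpv}.

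\emph{Learning against non-myopic agents} was studied for repeated sales by Amin et al.\ \cite{amin}, who proved a regret lower bound linear in the buyer's effective horizon. Zuo \cite{zuo} attains that bound with menus when the discount factor is known. G\"u\c{c}l\"u et al.\ \cite{guclu} find the minimax regret of a quadratic incentive game under a manipulation budget. We borrow two ideas from this literature: one type imitating another \cite{amin,guclu}, and delaying the use of observations \cite{drutsa,hlnw}. For security games, Haghtalab et al.\ \cite{hlnw} use geometrically increasing delays to obtain regret of order $H\,\mathrm{polylog}\,T$ without knowing $H$. We show that a guarantee of that form is impossible in our setting. The $\log\log T$ rate in posted pricing \cite{kl} comes from binary feedback and has a different origin from ours.

\emph{Robustness to heterogeneous lookahead} was studied by Agrawal et al.\ \cite{adms}. They prove a constant-factor revenue trade-off between myopic and forward-looking buyers with a known value distribution. Our trade-off is between learning rates.

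{\bf Notation}: Vectors lie in $\mathbb{R}^T$ with the Euclidean norm. The $k$th coordinate vector is $\chi_k$, and $\one_t=\chi_1+\dots+\chi_t$. We write $B_j=\{2^j,\dots,2^{j+1}-1\}$ and $x^\pm=\max\{\pm x,0\}$. The letter $C$ denotes positive constants that depend at most on $\alpha$.

\section{Demand Response Formulation}

We describe a single consumer. Our mechanisms post common prices and treat consumers separately, so their guarantees add over a population.

\subsection{DR Setting}

On day $t\le T$, the consumer uses $q_t\in\mathbb{R}$ and receives a payment $P_t$. A \emph{mechanism} is any announced rule, possibly randomized, that determines $P_t$ from the history through day $t$. It may depend on $T$ and on the SO's unit procurement cost $c$, but not on the consumer's parameters.

A mechanism is \emph{linear} if, apart from fixed side payments,
\begin{equation}
P_t=p_t(\hat b_t-q_t),\qquad \hat b_t=\beta_t+\sum_{k<t}w_{t,k}q_k, \label{eq:linear}
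\end{equation}
where the prices $p_t$ and the coefficients are fixed in advance.

\subsection{Consumer Model}

As in \cite{mk}, the consumer has utility $(a+\epsilon_t)q_t-dq_t^2/2$ and pays a retail price $p_0$. The shocks $\epsilon_t$ are independent, have zero mean and finite variance, and are seen only by the consumer. Put $\theta=1/d$, $b=\theta(a-p_0)$ and $b_t=b+\theta\epsilon_t$. Both $b>0$ and $\theta>0$ are unknown. The consumer's surplus on day $t$, relative to not participating, is
\begin{equation}
P_t-(q_t-b_t)^2/(2\theta). \label{eq:surplus}
\end{equation}
Let $S_t$ be the expected total surplus through day $t$.

We consider two families of consumers. A \emph{lookahead} consumer maximizes, each day, the expected surplus over that day and the next $m$ days of the program. Its \emph{foresight} is $H=m+1$. A \emph{discounting} consumer maximizes expected surplus discounted by $\gamma\in[0,1)$, and has foresight $H=1/(1-\gamma)$. In either family, $H=1$ is the myopic consumer. We consider only mechanisms for which optimal responses exist and the expectations below are finite. Ties may be broken in any fixed way.

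\subsection{System Operator's Objective}

We treat two full-information benchmarks together, choosing units in which the benchmark price is $1$. In both, the load is $q_t^*=b_t-\theta$ and the expected daily payment is $\kappa\theta$.

(A) The benchmark of \cite{mk} has price $c/2$ and the correct baseline. Here $c=2$ and $\kappa=1$.

(B) The best individually rational outcome has price $c$ and leaves zero surplus. Here $c=1$ and $\kappa=1/2$.

The regret, the load distortion and the \emph{loss} through day $t$ are
\begin{align*}
R_t&=\E\sum_{k\le t}\big[c(q_k-q_k^*)+P_k-\kappa\theta\big],\\
D_t&=\theta^{-1}\E\sum_{k\le t}(q_k-q_k^*)^2,\qquad L_t=|R_t|+D_t .
\end{align*}

\begin{definition}
Fix a benchmark and a family. Let $\rho^*_\alpha(T)$ be the infimum of the $\rho$ for which some mechanism satisfies
\begin{equation}
L_t\le\rho\,\theta H^\alpha \label{eq:goal}
\end{equation}
for all $t\le T$ and all consumers in the family. Let $\rho^{\rm lin}_\alpha(T)$ be the same infimum over linear mechanisms.
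\end{definition}

The factor $\theta$ is the natural scale, since the SO's benchmark saving per day is proportional to $\theta$.

\begin{remark}[Loss Definition]\label{rem:loss}
Under (B), Eq.\ \eqref{eq:surplus} gives $R_t=S_t+D_t/2$. Thus no mechanism with $S_t\ge0$ beats (B), and
\[
R_t^++S_t^-\le L_t\le3(R_t^++S_t^-).
\]
So under (B) the loss is, up to a factor of three, regret plus the violation of individual rationality. In the original units, the regret of \cite{mk} equals the regret against (B) minus $c^2t/(4d)$. It can therefore be made linearly negative by abandoning the correct baseline. This is why, under (A), we measure the distance to the benchmark outcome and not the signed regret.
\end{remark}

\begin{remark}[Individual Rationality]
Under (A), Eq.\ \eqref{eq:surplus} and the Cauchy--Schwarz inequality give $S_t\ge\theta t/2-L_t-\sqrt{\theta tL_t}$. Under either benchmark, $L_T=o(T)$ therefore implies $\liminf S_T/T\ge0$, the participation condition of \cite{mk}.
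\end{remark}

\section{Online Learning DR Mechanisms}

In this section, we describe two mechanisms and state their optimality. Each is given by a \emph{schedule}: a vector $e$ with $e_1=1$ and $e_k<1$ for $k\ge2$, and vectors $W(1),\dots,W(T)$ with $W_k(t)=0$ for $k\ge t$, such that
\begin{equation}
\sum_{k\le t}\big(e_k+W_k(t)\big)=t\qquad(t\le T). \label{eq:balance}
\end{equation}
Here $e$ is the price perturbation. The entry $W_k(t)$ is the total paid through baselines, by day $t$, per unit consumed on day $k$. Eq.\ \eqref{eq:balance} says that the weights in each baseline sum to one.

\begin{algorithm}[h]
\caption{Linear DR mechanism with schedule $(e,W)$}\label{alg}
\begin{enumerate}
\item Announce the schedule. On day $1$, pay nothing.
\item On each day $t\ge2$, set $p_t=1-e_t$ and
\[
\hat b_t=p_t^{-1}\sum_{k<t}\big(W_k(t)-W_k(t-1)\big)q_k .
\]
Observe $q_t$ and pay $p_t(\hat b_t-q_t)$.
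\end{enumerate}
\end{algorithm}

A consumer with lookahead $m$ has, on day $k$, the incentive
\[
g_k(m)=W_k(t_k),\qquad t_k=\min\{k+m,T\},
\]
to inflate its consumption. The first schedule experiments afresh in every dyadic block and uses the data after a delay.

\begin{definition}[Block schedule]
Choose $0<x_i\le2^{i-2}$ for $i\ge1$, and put $\eta_i=(x_i/2^i)^{1/2}$. Let $e_1=1$, $e_k=(-1)^k\eta_i$ for $k\in B_i$, and $\sigma_t=\sum_{k\le t}e_k$. For $t<8$, let $W(t)=(t-\sigma_t)\chi_1$. For $t\in B_{i+2}$ with $i\ge1$, let
\[
W(t)=2^{-i}\sum_{k\in B_i}\big(t-\sigma_t+(-1)^k\kappa t/\eta_i\big)\chi_k .
\]
\end{definition}

The second schedule perturbs the price only on days $1$ and $3$. A forward-looking consumer will distort the reading of day $3$. The schedule offsets this by inviting further distortions on later \emph{probe days}, arranged on a tree.

Let $T\ge16$, and let $\Lambda$ be the least integer with $2^{2^\Lambda}>T$. A \emph{node} of level $\ell\in\{2,\dots,\Lambda\}$ is an interval $I=[s,s+h)$, where $h=2^\ell$, $s\ge0$ is a multiple of $h$, and $2^s\le T$. The nodes form a tree under inclusion, with root $[0,2^\Lambda)$ and leaves of length $4$. Node $I$ \emph{serves} the days $2^s\le t<2^{s+h}$. It is \emph{active} if $s\ge3h$.

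For each active $I$ and each $r\in\{2,3,4\}$, reserve a stretch of $2^{s-h}$ consecutive days strictly between $2^{s-2}$ and $2^{s-1}$. All stretches can be chosen disjoint, because $s\ge12$ and
\[
3\sum_{h=4,8,16,\dots}2^{s-h}<2^s/5<2^{s-2}-1 .
\]
The probe days of $(I,r)$ are the first day of its stretch and every $2^{s-2h}$th day after it within the stretch. There are $2^h$ of them. Let $\xi_{I,r}$ be the unit vector with alternating entries $\pm2^{-h/2}$ on these days, and let
\[
M_{I,r}=\{m\in\mathbb{Z}:2^{s-(r+1)h}\le m<2^{s-rh}\}.
\]
Put $N_{\rm root}=-\chi_3/\sqrt\Lambda$. For a node $I$ with parent $J$, put $N_I=N_J+\ell^{-1}\sum_r\xi_{I,r}$ if $I$ is active, and $N_I=N_J$ otherwise.

\begin{definition}[Tree schedule]
Let $e=\chi_1-\kappa\sqrt\Lambda\,\chi_3$. The vector $W(t)$ is the sum of the following terms.
\begin{enumerate}
\item For $t\ge6$, the \emph{main term} $tN_I$, where $I$ is the leaf serving $t$.
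\item For each pair $(I,r)$ and each of its probe days $k$ with $t-k\in M_{I,r}$, the \emph{correction} $\xi_{I,r}(k)f_I(t-k)\chi_k$. Here $f_I(m)=-\ell\ip{N_J}{g(m)}$, where $\ell$ is the level of $I$ and $J$ is its parent.
\item For $t\in B_j$ with $j\ge1$, the \emph{balancing term}, which is the multiple of $\chi_{2^{j-1}}$ that makes Eq.\ \eqref{eq:balance} hold.
\end{enumerate}
\end{definition}

The function $f_I$ involves only day $3$ and the probe days of strict ancestors of $I$, and none of these is a balancing day. So the definition is a valid recursion from the root down.

\begin{theorem}\label{thm}
For either benchmark and either family of consumers, the following hold as $T\to\infty$.
\begin{enumerate}
\item[(i)] If $0\le\alpha<2$, then both $\rho^*_\alpha(T)$ and $\rho^{\rm lin}_\alpha(T)$ are $\Theta(T^{1-\alpha/2})$.
\item[(ii)] $\rho^{\rm lin}_2(T)=\Theta(\log\log T)$.
\item[(iii)] If $\alpha>2$, then $\rho^{\rm lin}_\alpha(T)=\mathcal{O}(1)$.
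\end{enumerate}
Algorithm \ref{alg} attains (ii) with the tree schedule, and (i) and (iii) with block schedules.
\end{theorem}

\begin{remark}[Comparison]
Take benchmark (B). By Remark \ref{rem:loss}, the tree schedule meets the participation condition of \cite{mk}, and its regret as defined there is
\[
-\frac{c^2T}{4d}+\mathcal{O}\Big(\frac{c^2}{d}(m+1)^2\log\log T\Big).
\]
The first term is optimal among individually rational mechanisms. The factor $\log\log T$ is optimal among linear mechanisms that keep both the second term and $S_t^-$ within a bound of this form at all $t\le T$. The lower bounds do not contradict \cite{mk}, whose upfront payment uses $m$ and $d$.
\end{remark}

\begin{remark}[Approach]
At $\alpha=2$, our bound for block schedules is only $\sqrt{\log T}$. There are about $\log T$ relevant scales of foresight, and causality imposes a triangular truncation on them. That triangular truncation costs a logarithm of the dimension is classical \cite{kp}, and dyadic trees are a standard way to pay only a logarithmic cost \cite{dnpr}. These facts motivated our proofs, which do not rely on them.
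\end{remark}

\begin{remark}[Scope]
As in \cite{mk}, consumption is unconstrained and guarantees are in expectation. Individual baselines in our schedules can have large variance. The lower bound in (ii) uses linearity and the guarantee on intermediate days. We do not know the order of $\rho_2^*(T)$. The lower bound for general mechanisms in (i) uses the absence of a prior bound on $\theta$. Remark \ref{rem:box} shows that the bounds for linear mechanisms do not need this.
\end{remark}

\section{Regret Analysis}

We begin by reducing linear mechanisms to inner products. Given Eq.\ \eqref{eq:linear}, let
\[
u_k(t)=1-p_k+\sum_{j=k+1}^tp_jw_{j,k}\quad(k\le t),
\]
and let $u_k(t)=0$ for $k>t$. Define
\begin{align*}
v_k(m)&=u_k(\min\{k+m,T\}),\\
v^\gamma&=\sum_{m\ge0}(1-\gamma)\gamma^mv(m),\\
\Gamma_t(v)&=\ip{u(t)+(c-1)\one_t}{v}-\kappa t .
\end{align*}

\begin{lemma}\label{lem:linear}
Under a linear mechanism, $q_k=q_k^*+\theta v_k$, where $v=v(m)$ for a lookahead consumer and $v=v^\gamma$ for a discounting consumer. If the mechanism satisfies Eq.\ \eqref{eq:goal} for some $\rho$, or is given by Algorithm \ref{alg}, then
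\begin{equation}
L_t/\theta=|\Gamma_t(v)|+\sum_{k\le t}v_k^2. \label{eq:loss}
\end{equation}
If it satisfies Eq.\ \eqref{eq:goal} for lookahead consumers, then it does so for discounting consumers with $C\rho$ in place of $\rho$.
\end{lemma}

\begin{proof}
The payments through day $t$ total $A_t-\sum_{k\le t}(1-u_k(t))q_k$ for a constant $A_t$. Hence the terms of a lookahead consumer's day-$k$ objective that involve $q_k$ are
\[
-(1-v_k(m))q_k-(q_k-b_k)^2/(2\theta),
\]
and they involve no other decision. The maximizer is $q_k^*+\theta v_k(m)$. The discounted objective is the mixture of the lookahead objectives with weights $(1-\gamma)\gamma^m$, which gives $v^\gamma$. Substituting, $D_t=\theta\sum_{k\le t}v_k^2$ and
\begin{equation}
R_t=A_t-(b-\theta)\Big(t-\sum_ku_k(t)\Big)+\theta\,\Gamma_t(v). \label{eq:affine}
\end{equation}
Suppose Eq.\ \eqref{eq:goal} holds. Letting $\theta\to0$ at two values of $b$ shows that $A_t=0$ and $\sum_ku_k(t)=t$. Under Algorithm \ref{alg}, $u_k(t)=e_k+W_k(t)$ for $k\le t$, so the same identities hold by construction. This proves Eq.\ \eqref{eq:loss}.

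The right side of Eq.\ \eqref{eq:loss} is convex in $v$, and $\sum_m(1-\gamma)\gamma^m(m+1)^\alpha\le C(1-\gamma)^{-\alpha}$. This gives the last claim.
\end{proof}

\subsection{Lower Bounds}

The next lemma applies to every mechanism. A patient consumer can profit by imitating a myopic consumer who is much more sensitive to price.

\begin{lemma}\label{lem:imitate}
Suppose a mechanism has $L_t\le\mu\theta$, with $\mu>0$, for all $t\le T$ and all myopic consumers. Then, in either family, the consumer with $b=2$, $\theta=1$, no shocks and $H=T$ has
\[
\max_{t\le T}R_t\ge\frac{T^2}{64\mu}-3T .
\]
\end{lemma}

\begin{proof}
In the lookahead case let $\tau=T$. In the discounting case let $\tau=\min\{G,T\}$, where $G$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $T$. In both cases the consumer maximizes $\E S_\tau$, and $\bar T=\E\tau\in[T/2,T]$.

Put $z_k=q_k-1$ and $\varphi(z)=cz+(z-1)^2/2$. Since $c\in\{1,2\}$, we have $0\le\varphi(z)\le z^2+1$. The consumer's daily surplus is $P_k+cz_k-\varphi(z_k)$, and the daily regret is $P_k+cz_k-\kappa$. Therefore $\E R_\tau\ge\E S_\tau-\bar T$.

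Consider the myopic consumer with no shocks, sensitivity $\theta'=\kappa\bar T/(2\mu)$ and baseline $b'=1+\theta'$. Its benchmark load is also $1$. By hypothesis, its behavior satisfies
\[
\E\sum_{k\le\tau}(P_k+cz_k)\ge\kappa\theta'\bar T-\mu\theta',\qquad
\E\sum_{k\le\tau}z_k^2\le\mu\theta'^2 .
\]
The patient consumer can copy this behavior and receive the same payments. Its optimal surplus is thus at least
\[
\kappa\theta'\bar T-\mu\theta'-\mu\theta'^2-\bar T\ge\frac{\kappa^2\bar T^2}{4\mu}-\frac32\bar T .
\]
The claim follows from $\kappa\ge1/2$ and $T/2\le\bar T\le T$.
\end{proof}

We now turn to the critical exponent, where consumers at all scales of foresight must be used together.

\begin{lemma}\label{lem:loglog}
Let $1\le\mu\le\rho$. Suppose a linear mechanism has $\|v(0)\|^2\le\mu$, and that $\|v^\gamma\|^2$ and $|\Gamma_t(v^\gamma)|$ are at most $\rho(1-\gamma)^{-2}$ for all $\gamma\in[0,1)$ and $t\le T$. Then $\mu\rho\ge(\log\log T)^2/C$ for all $T$ above an absolute constant.
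\end{lemma}

\begin{proof}
Let $n=\lfloor\log_2T\rfloor$. We may assume $\rho\le(\log n)^2$, since otherwise there is nothing to prove.

\emph{Step 1: one vector for each scale.} For $1\le j\le n$, put $\gamma_j=1-2^{-j}$ and $V_j=2^{-j}v^{\gamma_j}$, so that $\|V_j\|^2\le\rho$. Let $G_j$ be geometric on $\{1,2,\dots\}$ with mean $2^j$, let $\tau_j=\min\{G_j,T\}$, and put $\widetilde U_j=2^{-j}\E u(\tau_j)$. Since $G_j$ is memoryless, the coordinates satisfy
\[
\widetilde U_j(k)=\gamma_j^{k-1}V_j(k).
\]
Also $2^{j-1}\le\E\tau_j\le2^j$ and $\E\|\one_{\tau_j}\|\le2^{j/2}$. We average the bounds on $\Gamma_t(v^{\gamma_j})$ and $\Gamma_t(v(0))$ over $t=\tau_i$, and divide by $2^{i+j}$ and $2^i$ respectively. This gives
\begin{align}
\ip{\widetilde U_i}{V_j}&\le\rho\,(2^{j-i}+2\cdot2^{-j/2})\quad(j<i), \label{eq:orth}\\
\ip{\widetilde U_i}{v(0)}&\ge\tfrac14-2\rho\,2^{-i/2}. \label{eq:signal}
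\end{align}

Let $U_j(k)=V_j(k)\one\{k\le2^j\}$. By the Bernoulli and Markov inequalities,
\[
\big|\gamma_j^{k-1}-\one\{k\le2^j\}\big|\le\min\{k/2^j,\,2^j/k\}.
\]
For fixed $k$, the squares of these bounds sum over $j$ to less than $3$. Applying Cauchy--Schwarz in each coordinate, for any set $\mathcal J$ of indices,
\begin{equation}
\Big\|\sum_{j\in\mathcal J}(\widetilde U_j-U_j)\Big\|\le\sqrt{3\rho|\mathcal J|}. \label{eq:sharp}
\end{equation}

\emph{Step 2: averages over scales.} Set $U_j=\widetilde U_j=V_j=0$ for $j\notin[1,n]$. For $h=2^\ell\le n$ and $s\in\mathbb Z$, let
\[
Y_s=\frac1h\sum_{j=s}^{s+h-1}U_j,\qquad F_s=\frac1h\sum_{j=s}^{s+h-1}(V_j-U_j).
\]
These vanish outside a set of at most $2n$ values of $s$. Define
\[
\nu_\ell=\frac1n\sum_s\|Y_s\|^2,\qquad\delta_\ell=\frac1n\sum_s\|Y_{s+h}-Y_s\|^2 .
\]
The averages at level $\ell+1$ are $(Y_s+Y_{s+h})/2$, so the parallelogram law gives, for $2h\le n$,
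\begin{equation}
\delta_\ell=4(\nu_\ell-\nu_{\ell+1}). \label{eq:par}
\end{equation}
Since $\nu_0\le\rho$, these $\delta_\ell$ sum to at most $4\rho$. By Eqs.\ \eqref{eq:signal} and \eqref{eq:sharp}, for large $n$,
\begin{align*}
\sum_s\ip{Y_s}{v(0)}&=\sum_j\ip{U_j}{v(0)}\\
&\ge n/4-5\rho-\rho\sqrt{3n}\ge n/8 .
\end{align*}
The left side is at most $n\sqrt{2\mu\nu_\ell}$. Hence
\begin{equation}
\nu_\ell\ge1/(128\mu). \label{eq:floor}
\end{equation}

\emph{Step 3: an inequality at each level.} Every index in the window of $Y_{s+h}$ exceeds every index in the window of $Y_s$. Also $Y_s+F_s$ is an average of the $V_j$, so its norm is at most $\sqrt\rho$. Eqs.\ \eqref{eq:orth} and \eqref{eq:sharp} therefore give
\[
\ip{Y_{s+h}}{Y_s+F_s}\le\rho\Big(\frac2{h^2}+\frac5h+\sqrt{\frac3h}\Big)\le\frac{9\rho}{\sqrt h}.
\]
The vector $F_s$ is supported on $k>2^s$, the vector $Y_{s-h}$ on $k\le2^s$, and $Y_{s+h}$ on $k\le2^{s+2h}$. Writing $F'_s$ for the restriction of $F_s$ to $k\le2^{s+2h}$, we get
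\[
\ip{Y_{s+h}}{F_s}=\ip{Y_{s+h}-Y_{s-h}}{F'_s}.
\]
Let $Q_\ell=n^{-1}\sum_s\|F'_s\|^2$. We have $n^{-1}\sum_s\ip{Y_{s+h}}{Y_s}=\nu_\ell-\delta_\ell/2$ and $n^{-1}\sum_s\|Y_{s+h}-Y_{s-h}\|^2\le4\delta_\ell$. Summing over $s$,
\begin{equation}
\nu_\ell\le\delta_\ell/2+2\sqrt{\delta_\ell Q_\ell}+18\rho/\sqrt h. \label{eq:level}
\end{equation}

\emph{Step 4: the $Q_\ell$ have a bounded sum.} Fix $k$ and let $i=\lceil\log_2k\rceil$. Then $F'_s(k)=0$ unless $s<i\le s+2h$. For these $2h$ values of $s$, $|F'_s(k)|\le h^{-1}\sum_{r=1}^{2h}|V_{i-r}(k)|$. Cauchy--Schwarz and $\sum_{r\le2h}r^{-1/2}\le2\sqrt{2h}$ give
\[
\sum_sF'_s(k)^2\le4\sqrt2\sum_{r=1}^{2h}\sqrt{r/h}\;V_{i-r}(k)^2 .
\]
For fixed $r$, the coefficients $4\sqrt{2r/h}$ sum over the powers of two $h\ge r/2$ to less than $28$. Summing over $k$,
\[
\sum_\ell Q_\ell\le\frac{28}n\sum_j\|V_j\|^2\le28\rho .
\]

\emph{Step 5: summing over levels.} Consider the levels with $\sqrt n\le h\le n/2$. Their number is $K\ge\frac12\log_2n-2$. For large $n$, Eq.\ \eqref{eq:floor} shows that the last term of Eq.\ \eqref{eq:level} is at most $\nu_\ell/2$ at these levels. So $\nu_\ell\le\delta_\ell+4\sqrt{\delta_\ell Q_\ell}$, and hence $\nu_\ell^2\le17\delta_\ell(\delta_\ell+Q_\ell)$. By Eq.\ \eqref{eq:par},
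\[
\frac1{\nu_{\ell+1}}-\frac1{\nu_\ell}\ge\frac{\delta_\ell}{4\nu_\ell^2}\ge\frac1{68(\delta_\ell+Q_\ell)}.
\]
Over the $K$ levels, the left sides telescope to at most $128\mu$, while $\sum(\delta_\ell+Q_\ell)\le32\rho$. The inequality between arithmetic and harmonic means gives $128\mu\ge K^2/(68\cdot32\rho)$.
\end{proof}

\begin{remark}[Bounded Parameters]\label{rem:box}
Suppose a linear mechanism satisfies Eq.\ \eqref{eq:goal} only for lookahead consumers with $(b,\theta)$ in a fixed open rectangle. Subtracting Eq.\ \eqref{eq:affine} at two points with the same $b-\theta$ isolates $\Gamma_t(v)$. Thus $|\Gamma_t(v)|$ and $\|v\|^2$ are still $\mathcal{O}(\rho H^\alpha)$, with a constant depending on the rectangle. For $\alpha=2$, convexity and Lemma \ref{lem:loglog} give $\rho=\Omega(\log\log T)$. For $\alpha<2$, the identity $u(T)=v(T-1)$ gives
\[
\kappa T\le|\Gamma_T(v(0))|+\big(\|v(T-1)\|+\sqrt T\big)\|v(0)\|,
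\]
and so $\rho=\Omega(T^{1-\alpha/2})$.
\end{remark}

\subsection{Upper Bounds}

By Lemma \ref{lem:linear}, it suffices to treat lookahead consumers. We may take $m\le T$, since larger $m$ give the same behavior. Under Algorithm \ref{alg}, $v=e+g(m)$, and Eq.\ \eqref{eq:loss} implies
\begin{equation}
L_t/\theta\le|\ip{W(t)}{v}-\kappa t|+|\ip{\one_t}{v}|+\|e\|^2+2\|v\|^2. \label{eq:upper}
\end{equation}
We also use the following consequence of $t_k=\min\{k+m,T\}$:
\begin{equation}
t_k\ge2k\ \Longrightarrow\ m\le t_k\le2m. \label{eq:late}
\end{equation}

\begin{lemma}\label{lem:block}
Let $\alpha\ge0$, $\alpha\ne2$, and $\rho=\max\{1,T^{1-\alpha/2}\}$. The block schedule with $x_i=\min\{2^{i-2},2^{(2-\alpha)i}/\rho\}$ has $L_t\le C\rho\theta H^\alpha$.
\end{lemma}

\begin{proof}
The signs cancel within each block. Hence Eq.\ \eqref{eq:balance} holds, $1\le\sigma_t\le3/2$, and $\ip{W(t)}{e}=\kappa t$ for $t\ge8$. The entries of $W(t)$ and $g(m)$ are at most $7$ in absolute value on day $1$, and at most $12/\eta_i$ on $B_i$.

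By Eq.\ \eqref{eq:late}, $g(m)$ vanishes on $B_i$, $i\ge1$, unless $B_{i+2}$ meets $[m,2m]$. At most two indices $i$ qualify, and each has $2^i\le m$. Let $X$ be the sum of $2^i/\eta_i^2=4^i/x_i$ over them. Then $\|g(m)\|^2$, $\sum_k|g_k(m)|$ and $|\ip{W(t)}{g(m)}|$ are all at most $C(1+X)$. By Eq.\ \eqref{eq:upper},
\[
L_t/\theta\le C\Big(1+X+\sum_{2^i\le T}x_i\Big).
\]
The last sum is bounded by a geometric series and is at most $C\rho$. For $2^i\le T$, we have $4^i/x_i=\max\{2^{i+2},\rho2^{\alpha i}\}\le4\rho2^{\alpha i}$. Thus $X\le8\rho H^\alpha$.
\end{proof}

Next, we analyze the tree schedule. Let $k$ be a probe day of $(I,r)$, where $I=[s,s+h)$ has level $\ell$. Since $T-k>2^{s-1}$ exceeds every element of $M_{I,r}$, we have
\begin{align}
g_k(m)=\xi_{I,r}(k)\big[&f_I(m)\one\{m\in M_{I,r}\}\nonumber\\
&+\ell^{-1}t_k\one\{I\text{ serves }t_k\}\big]. \label{eq:g}
\end{align}
If $I$ serves $t_k$, then $t_k\ge2^s>2k$, so $m\le t_k\le2m$ by Eq.\ \eqref{eq:late}. In particular, the second term vanishes when $2m<2^s$. Similarly, $|g_3(m)|\le2m/\sqrt\Lambda$.

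The following lemma shows that the distortions cancel exactly in the main term, for a range of lookaheads that grows as we descend the tree.

\begin{lemma}\label{lem:cancel}
For every node $I=[s,s+h)$ of level $\ell$, the quantity $Z_I(m)=\ip{N_I}{g(m)}$ vanishes for $m<2^{s-2h}$ and satisfies $|Z_I(m)|\le6m/(\ell-1)$ for all $m$. For active $I$, $|f_I(m)|\le6m$.
\end{lemma}

\begin{proof}
We use induction from the root. If $I$ is inactive, then $s\le2h$. The first claim then concerns only $m=0$, where $g(0)=0$. The bound holds at the root because $|Z_{\rm root}(m)|\le2m/\Lambda$, and other inactive nodes inherit it from their parents.

Let $I$ be active with parent $J$. Then $|f_I(m)|=\ell|Z_J(m)|\le6m$. There are three cases.

If $m<2^{s-5h}$, both terms of Eq.\ \eqref{eq:g} vanish, so $Z_I(m)=Z_J(m)$. The parent has length $2h$ and starts no earlier than $s-h$. Hence $Z_J(m)=0$.

If $2^{s-5h}\le m<2^{s-2h}$, then $m$ lies in exactly one $M_{I,r}$ and the second term vanishes. So $Z_I(m)=Z_J(m)+f_I(m)/\ell=0$.

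If $m\ge2^{s-2h}$, the first term vanishes, and
\[
|Z_I(m)|\le\frac{6m}\ell+3\cdot\frac{2m}{\ell^2}\le\frac{6m}{\ell-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tree}
The tree schedule has $L_t\le C\Lambda\theta H^2$.
\end{lemma}

\begin{proof}
\emph{Size of $W(t)$.} A correction on probe day $k$ is present only for $k<t<k+2^{s-2h}$. These periods lie inside the reserved stretches and are disjoint. So $W(t)$ contains at most one correction, and its size is at most $6t$. The entries of each $\xi_{I,r}$ sum to zero, so the balancing entry has size at most $C\sqrt\Lambda\,t$. Since $\|N_I\|^2\le1/\Lambda+3\sum_{\ell\ge2}\ell^{-2}\le3$,
\begin{equation}
\|W(t)\|\le C\sqrt\Lambda\,t. \label{eq:W}
\end{equation}

\emph{Size of $v$.} At each level, at most three pairs $(I,r)$ have $m\in M_{I,r}$, and at most two nodes serve a day in $[m,2m]$. So Eq.\ \eqref{eq:g} is nonzero for at most nine pairs per level. By Lemma \ref{lem:cancel}, each pair contributes at most $Cm^2$ to $\|g(m)\|^2$.

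Each pair also contributes at most $Cm$ to $|\ip{\one_t}{g(m)}|$. Indeed, the first term of Eq.\ \eqref{eq:g} gives an alternating sum of a constant of size at most $6m$. The second gives an alternating sum, over consecutive probe days, of a monotone sequence in $[0,2m]$.

By Eq.\ \eqref{eq:late}, $g(m)$ vanishes on the balancing day $2^{j-1}$ unless $B_j$ meets $[m,2m]$. This leaves at most two such entries, each of size at most $C\sqrt\Lambda\,m$. Adding $g_3(m)$ and $e$, we obtain
\begin{equation}
\|v\|^2\le C\Lambda H^2,\qquad|\ip{\one_t}{v}|\le C\Lambda H. \label{eq:v}
\end{equation}

\emph{The cross term.} Since $\|e\|^2\le1+\Lambda$, it remains to bound $|\ip{W(t)}{v}-\kappa t|$ in Eq.\ \eqref{eq:upper}. If $t\le2^{12}H$, Eqs.\ \eqref{eq:W} and \eqref{eq:v} bound it by $C\Lambda H^2$. Let $t>2^{12}H$, and consider the three terms of $W(t)$.

The leaf $I=[s,s+4)$ serving $t$ has $m<2^{s-8}$. By Lemma \ref{lem:cancel}, the main term contributes exactly $t\ip{N_I}{e}=\kappa t$.

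The block $B_j$ containing $t$ does not meet $[m,2m]$, and $e$ vanishes on day $2^{j-1}$. So the balancing term contributes zero.

Finally, suppose there is a correction on a probe day $k$ of $(I',r)$, where $I'=[s',s'+h')$. Then $2m<t<2^{s'}$, so the second term of Eq.\ \eqref{eq:g} vanishes. Since $e_k=0$, the correction contributes zero unless $m\in M_{I',r}$. In that case its contribution has size
\begin{align*}
2^{-h'}|f_{I'}(t-k)f_{I'}(m)|&\le36\,m\,2^{s'-(r+1)h'}\\
&\le36\,m^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The upper bounds follow from Lemmas \ref{lem:block} and \ref{lem:tree}, since $\Lambda=\mathcal{O}(\log\log T)$. Lemma \ref{lem:linear} transfers them to discounting consumers.

If any mechanism satisfies Eq.\ \eqref{eq:goal}, Lemma \ref{lem:imitate} with $\mu=\rho$ gives $\rho^2T^\alpha+3\rho T\ge T^2/64$. Hence $\rho\ge T^{1-\alpha/2}/384$. Together with $\rho^*_\alpha\le\rho^{\rm lin}_\alpha$, this completes (i).

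If a linear mechanism satisfies Eq.\ \eqref{eq:goal} with $\alpha=2$ for either family, then by Lemma \ref{lem:linear} it meets the hypotheses of Lemma \ref{lem:loglog} with both parameters equal to $\max\{1,C\rho\}$. Hence $\rho=\Omega(\log\log T)$, which completes (ii).
\end{proof}

\section{Conclusion}

We studied online baseline learning when the operator does not know the consumer's foresight $H$. Guarantees that grow as $H^\alpha$ with $\alpha<2$ carry a factor $T^{1-\alpha/2}$ under every mechanism. At $\alpha=2$, the best factor for linear mechanisms is of order $\log\log T$. It is attained by a mechanism that makes the consumer's distortions on different days cancel. Whether nonlinear mechanisms can remove this last factor remains open.

\end{document}
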